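\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Funnel Adaptation Can Destabilize Load-Free Euler--Lagrange Systems With Input Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive prescribed performance control widens its error funnels when the actuators saturate. This paper shows that the widening itself can drive the error to infinity. This happens in set-point regulation without any load, where the same feedback with frozen funnels keeps every solution bounded. For one frictionless degree of freedom with periodic inertia, the sign of an explicit integral, when nonzero, decides between ultimate boundedness and linear divergence from large initial errors. With the logarithmic error transformation, the largest ratio of maximal to minimal inertia that is safe for all periodic profiles and all remaining gains is exactly $[(\sinh\mu+\mu)/(\sinh\mu-\mu)]^2$, where $\mu$ is the input limit divided by the control gain. The margin thus vanishes exponentially as the actuator becomes stronger. With two or more degrees of freedom, no ratio above one is safe. For every tuning, we construct an inertia matrix arbitrarily close to the identity in the uniform norm, and a solution that recedes from the set point at constant mean speed against a saturated actuator. This construction also allows sufficiently weak drag.
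\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}

An underwater vehicle that has been displaced from its station must return with limited thrust. If no current, restoring force, or other load acts on it, the thrust limit should affect only the duration of the return. Indeed, saturated proportional--derivative feedback can regulate mechanical systems from arbitrary initial states \cite{ZS}.

Prescribed performance control (PPC) \cite{BR} and funnel control \cite{IRS} additionally confine the error to a chosen envelope. Since a saturated actuator may be unable to enforce that envelope, several designs widen it during saturation and let it recover afterwards \cite{B24,TB24,GB25}. Gkesoulis \emph{et al.} \cite{G26} recently developed this approach for coupled Euler--Lagrange models of underwater vehicles. They prove boundedness under a feasibility condition which, for given input limits, restricts the initial funnels and hence the initial filtered errors.

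The other boundedness results of this type are also conditional. The controller of \cite{B24} has global solutions for every saturation level, but boundedness is proved when that level is large relative to the initial data. Its simplified successor \cite{B25} does not guarantee a bounded funnel. The global results of \cite{TB24} and \cite{Ni} assume an input-to-state stable and a bounded-input bounded-state stable plant, respectively, while \cite{TB26} imposes a feasibility condition. The examples offered to justify such hypotheses have a drift that overpowers the actuator and defeats every controller (see \cite[Rem.~1.4]{B24} and \cite[Sec.~I]{Ni}). To our knowledge, it has not been determined whether the condition of \cite{G26} can be dropped when there is no load to overcome.

We show that it cannot, and we quantify the class of plants for which it can. At large errors the funnel acts as a peak detector. A configuration-dependent inertia produces velocity peaks, which raise the magnitude of the filtered error when the body recedes from the set point and lower it when the body approaches. The funnel can therefore be wide during braking and tight during acceleration, so that each passage adds energy. A related effect, in which rare large samples inflate an adaptive normalizer, underlies the counterexample to the Adam optimizer in \cite{Reddi}.

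Our contributions are the following:
\begin{itemize}
\item For one frictionless degree of freedom with periodic inertia, we compute the limiting gain $\Gamma$ per passage. The loop is ultimately bounded if $\Gamma<0$. If $\Gamma>0$, it diverges from large initial errors at an explicit linear rate.
\item In the same class, we find the exact largest inertia ratio that is safe for all filter and adaptation parameters. For nonperiodic inertia we prove a sufficient bound, which is asymptotically exact for the logarithmic transformation and large input limits.
\item For two or more degrees of freedom and every tuning, we construct a divergent solution with an arbitrarily small inertia variation and with zero or sufficiently weak drag.
\item We show that a frictionless crank is ultimately bounded under weak actuators but has divergent solutions under strong ones, including at the gains and input limit of the experiment in \cite{G26} with the logarithmic transformation.
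\end{itemize}

Section~\ref{sec:problem} specifies the plants and the question. Section~\ref{sec:main} recalls the controller and proves the theorems. Section~\ref{sec:example} treats the crank, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}
\label{sec:problem}

\subsection{System Dynamics}

We study the system
\begin{equation}
M(\eta)\ddot\eta+C(\eta,\dot\eta)\dot\eta+N(\dot\eta)=\sat(\tau),
\label{eq:plant}
\end{equation}
where $\eta\in\mathbb R^m$ and $\sat$ clips $\tau_i$ to $[-\bar\tau_i,\bar\tau_i]$, $\bar\tau_i>0$.

\begin{assumption}
\label{as:M}
The matrix $M$ is symmetric, bounded, and uniformly positive definite, and it has a locally Lipschitz derivative. The term $C\dot\eta$ is the Coriolis and centripetal term of the kinetic energy $\frac12\dot\eta^TM\dot\eta$.
\end{assumption}

\begin{assumption}
\label{as:N}
The reference is $\eta_d\equiv0$, and the only other force is the drag $N(\dot\eta)=(D_1+D_2\|\dot\eta\|)\dot\eta$, with $D_1,D_2\ge0$.
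\end{assumption}

Both assumptions hold throughout. These plants belong to the class of \cite{G26}. The tracking error is $\eta$, and holding the reference takes no force.

\subsection{Control Problem}

Let $\rho$ denote the vector of funnel widths. We call the closed loop \emph{ultimately bounded} if $\limsup_{t\to\infty}(\|\eta\|+\|\dot\eta\|+\|\rho\|)$ is at most a constant independent of the initial data. The problem is to determine how much $M$ may vary before this property is lost.

\section{Main Results}
\label{sec:main}

\subsection{Control Design}

We take the controller of \cite{G26} and allow a more general widening term. All constants below are positive.

\textit{Step 1:} Set $s_i:=\dot\eta_i+\alpha_i\eta_i$ and $\xi_i:=s_i/\rho_i$.

\textit{Step 2:} Starting from $\rho_i(0)>\max\{|s_i(0)|,\rho_{i,\infty}\}$, let
\begin{equation}
\dot\rho_i=-\beta_i(\rho_i-\rho_{i,\infty})+h_i(\xi_i),
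\label{eq:rho}
\end{equation}
where $h_i:(-1,1)\to[0,\infty)$ is even and locally Lipschitz, and $h_i(\xi)\to\infty$ as $|\xi|\to1$.

\textit{Step 3:} Request $\tau_i=-k_iT(\xi_i)$, where $T:(-1,1)\to\mathbb R$ is an odd, increasing $C^1$ bijection. The logarithmic transformation is $T(\xi)=\ln[(1+\xi)/(1-\xi)]$.

The law of \cite{G26} is $h_i=\ell_i|\tau_i-\sat(\tau_i)|$. The mismatch divided by $|\xi_i|$, which appears in \cite{TB24,TB26}, is also an admissible $h_i$. We write the applied force as $-z_i$, where
\[
z_i:=\sigma_i(\xi_i),\qquad \sigma_i(\xi):=\sat(k_iT(\xi)),
\]
and extend $\sigma_i$ by $\pm\bar\tau_i$ outside $(-1,1)$. Then $\sigma_i$ is odd, nondecreasing, and Lipschitz. It equals $\bar\tau_i$ on $[\xi_{i*},\infty)$, where $\xi_{i*}:=T^{-1}(\bar\tau_i/k_i)<1$. The index is omitted when one channel is considered.

\begin{remark}
\label{rem:frozen}
If the $\rho_i$ are frozen and the force $-\sigma_i(s_i/\rho_i)$ is applied, every solution of \eqref{eq:plant} is bounded. This is the standard energy argument for saturated feedback (cf.\ \cite{ZS}). The radially unbounded function
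\[
U:=\tfrac12\dot\eta^TM\dot\eta+\sum_i\int_0^{\eta_i}\sigma_i(\alpha_ir/\rho_i)\,dr
\]
satisfies $\dot U\le-\sum_i\dot\eta_i[\sigma_i(s_i/\rho_i)-\sigma_i(\alpha_i\eta_i/\rho_i)]\le0$. Every divergence found below is therefore due to the adaptation.
\end{remark}

The next lemma makes the peak detector behavior precise.

\begin{lemma}
\label{lem:env}
Let $\rho$ solve \eqref{eq:rho} for a $C^1$ signal $s$, and let
\[
\Sigma(t',t):=\max_{t'\le r\le t}e^{-\beta(t-r)}|s(r)|.
\]
For $\lambda\in(0,1)$, put $B_\lambda:=\rho_\infty+\beta^{-1}\max_{|\xi|\le\lambda}h(\xi)$. Then $\rho(t)\ge\max\{\rho_\infty,\Sigma(t',t)\}$ and
\begin{equation}
\rho(t)\le B_\lambda+\max\big\{\rho(t')e^{-\beta(t-t')},\,\lambda^{-1}\Sigma(t',t)\big\}.
\label{eq:env}
\end{equation}
If $s$ and $\dot s$ are bounded, then $\rho$ is bounded and $\sup|\xi|<1$.
\end{lemma}

\begin{proof}
The lower bound follows from $\rho>|s|$ and $\dot\rho\ge-\beta(\rho-\rho_\infty)$. Let $r$ be the last time in $[t',t]$ with $|\xi|\ge\lambda$, or $r=t'$ if there is none. On $(r,t]$ we have $\dot\rho\le-\beta(\rho-B_\lambda)$, so $\rho(t)\le B_\lambda+\rho(r)e^{-\beta(t-r)}$. This gives \eqref{eq:env}.

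If $s$ and $\dot s$ are bounded, then so is $\rho$. When $\rho-|s|$ is small, $|\xi|$ is close to one, and then $\frac{d}{dt}(\rho-|s|)\ge h(\xi)-\beta\rho-|\dot s|>0$. Hence $\rho-|s|$ stays above a positive constant.
\end{proof}

Since the applied force is bounded, the kinetic energy grows at most quadratically in time. By Lemma~\ref{lem:env}, the locally Lipschitz closed loop therefore has unique solutions on $[0,\infty)$. The lemma also shows that all signals, including $\tau$, are bounded whenever $(\eta,\dot\eta)$ is, and that an ultimate bound on $(\eta,\dot\eta)$ gives one on $\rho$.

\subsection{Stability Analysis for One Degree of Freedom}

Let $m=1$ and $N=0$. Define $g:=M^{-1/2}$, $g_0:=\inf g$, $g_1:=\sup g$, and $\omega:=g_1-g_0$. The inertia ratio and the size of the state are measured by
\[
\kappa:=\frac{\sup M}{\inf M}=\frac{g_1^2}{g_0^2},\qquad
W:=\sqrt{M\dot\eta^2+2\bar\tau|\eta|}.
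\]

\begin{theorem}
\label{th:dichotomy}
Let $m=1$ and $N=0$, and let $M$ be periodic.

\textit{Auxiliary quantities:} Write $\langle\cdot\rangle$ for the mean over one period in $\eta$. Put $\bar g:=\langle\sqrt M\rangle^{-1}$, $b:=\beta/(\alpha\bar g)$, and
\begin{align*}
S(u)&:=\begin{cases}-u,&u\le-1/b,\\ b^{-1}e^{-bu-1},&u\ge-1/b,\end{cases}\\
R(y)&:=\max\{y+g_1,\,S(y+g_0)\},\\
J(\gamma)&:=\int_{\mathbb R}\Big[\bar\tau\sgn y-\sigma\Big(\frac{y+\gamma}{R(y)}\Big)\Big]dy,\\
\Gamma&:=\langle J(g)\rangle/\alpha.
\end{align*}

\textit{(i) Boundedness:} If $\Gamma<0$, the closed loop is ultimately bounded.

\textit{(ii) Divergence:} If $\Gamma>0$, there is a constant $W_0$ such that every solution with
\begin{equation}
W(0)\ge W_0+2\bar\tau g_1\beta^{-1}\ln(1+\rho(0))
\label{eq:init}
\end{equation}
satisfies
\begin{equation}
\lim_{t\to\infty}\frac1t\max_{0\le r\le t}|\eta(r)|=\frac{\bar g\,\Gamma}{2}.
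\label{eq:rate}
\end{equation}
\end{theorem}

The integrand of $J$ has compact support because $R(y)=|y|+O(1)$. Condition \eqref{eq:init} holds, for instance, for every sufficiently distant start from rest with $\rho(0)=2|s(0)|$.

\begin{proof}
Parts 1--3 do not use periodicity. With $w:=\dot\eta/g(\eta)$, the plant becomes $\dot\eta=gw$, $\dot w=-gz$. Thus, almost everywhere,
\begin{equation}
W\dot W=(\bar\tau\sgn\eta-z)\dot\eta,\qquad |\dot W|\le2\bar\tau g_1.
\label{eq:W}
\end{equation}
Let $t_0:=\beta^{-1}\ln(1+\rho(0))$, so that $\rho(0)e^{-\beta t}\le1$ for $t\ge t_0$.

\textit{Part 1: Saturation far from the set point.} Since $|\dot\eta|\le g_1W$, \eqref{eq:W} gives, for $0\le v\le t$,
\begin{equation}
|s(t-v)|\le\alpha|\eta(t)|+g_1(1+\alpha v)(W(t)+2\bar\tau g_1v).
\label{eq:past}
\end{equation}
Fix $\lambda\in(\xi_*,1)$. By \eqref{eq:env} and \eqref{eq:past}, there is a constant $c$ such that $\lambda\rho\le\alpha|\eta|+cW$ whenever $t\ge t_0$ and $W\ge1$. Also, $s\sgn\eta\ge\alpha|\eta|-g_1W$. Hence there is $Y\ge2g_1$, independent of the solution, such that at these times
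\begin{equation}
\alpha|\eta|\ge YW\quad\Longrightarrow\quad z=\bar\tau\sgn\eta.
\label{eq:far}
\end{equation}
In the periodic case, enlarge $Y$ so that $[-Y,Y]$ supports the integrand of $J(\gamma)$ for all $\gamma\in[g_0,g_1]$.

\textit{Part 2: Reduction to crossings.} Put $L:=4Y/(\alpha g_0)$. A \emph{crossing} is a time $t_c$ with $\eta(t_c)=0$. Its \emph{window} is $[t_c-L,t_c+L]$, and its \emph{increment} is $\mathcal I:=W(t_c+L)-W(t_c-L)$.

Let $t_*$ and $W_*$ be large constants, and let $I\subset[t_0+t_*,\infty)$ be an interval on which $W\ge W_*$. Suppose that $t\in I$ and $\alpha|\eta(t)|<YW(t)$. Then $w(t)^2\ge W(t)^2-2\bar\tau YW(t)/\alpha$. As $|\dot w|\le\bar\tau g_1$, we get $|w|\ge W(t)/2$ on $[t-L,t+L]$. The position thus moves monotonically by at least $2YW(t)/\alpha$ on each side of $t$, so $t$ lies in a window. By \eqref{eq:W} and \eqref{eq:far}, $W$ is constant between windows in $I$.

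Between two crossings $w$ must vanish, whereas $|w|=W$ at a crossing. Therefore, the windows that meet $I$ are disjoint. If $I$ is unbounded, it contains infinitely many of them. Otherwise, $W$ and $z=\pm\bar\tau$ would eventually be constant, which is incompatible with $\dot w=-gz$.

For $t\in I$, at most two windows overlap $[\inf I,t]$ only partly. By \eqref{eq:W}, $W(t)-W(\inf I)$ therefore differs by at most $K:=8\bar\tau g_1L$ from the sum of the increments of the complete windows. This has two consequences, for any $\epsilon_0>0$.
\begin{itemize}
\item[(a)] Suppose $\mathcal I\le-\epsilon_0$ whenever $t_c-t_0$ and $W(t_c)$ are large. Then $I$ is bounded. Hence $W$ falls to $W_*$ or below, and never exceeds $W_*+K$ afterwards. The loop is ultimately bounded.
\item[(b)] Suppose instead $\mathcal I\ge\epsilon_0$ for these crossings. If $W(t_0+t_*)>W_*+K$, then $W$ stays above $W_*$ and tends to infinity. By \eqref{eq:W}, this applies under \eqref{eq:init} with $W_0:=W_*+K+1+2\bar\tau g_1t_*$.
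\end{itemize}

\textit{Part 3: Rescaling.} It suffices to study $\mathcal I$ along an arbitrary sequence of solutions and crossings with $t_c-t_0\to\infty$ and $W_c:=W(t_c)\to\infty$. Reflecting $\eta$ changes none of the auxiliary quantities, so we assume $w(t_c)>0$. Put $y:=\alpha\eta/W_c$. For bounded $t-t_c$, both $w$ and $W$ equal $W_c+O(1)$, and hence, uniformly,
\begin{equation}
\dot y=\alpha g(\eta)+o(1),\qquad s/W_c=y+g(\eta)+o(1).
\label{eq:scaled}
\end{equation}
The window eventually covers $|y|\le3Y$, and \eqref{eq:far} applies where $|y|\ge3Y/2$. Integrating \eqref{eq:W} gives
\begin{equation}
\alpha\mathcal I=\int_{-2Y-g_0}^{2Y-g_0}(\bar\tau\sgn y-z)\,dy+o(1).
\label{eq:incr}
\end{equation}

\textit{Part 4: Averaging.} Now let $M$ be periodic. The identity $\int_0^{\eta(t)}\sqrt{M(x)}\,dx=\int_{t_c}^tw\,dr$ gives $y=\alpha\bar g(t-t_c)+o(1)$ for bounded $t-t_c$. One period of $g$ is traversed in time $O(1/W_c)$, and both $g_0$ and $g_1$ are attained in it. By \eqref{eq:past}, times earlier than $t-v$ contribute $O((1+v)^2e^{-\beta v})$ to $\Sigma(0,t)/W_c$. Consequently, uniformly on the window, $\Sigma(0,t)/W_c$ differs by $o(1)$ from
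\[
\sup_{v\ge0}e^{-bv}\max\{y-v+g_1,\;v-y-g_0\}=R(y).
\]
Here we used $\sup_{v\ge0}e^{-bv}(v-u)=S(u)>0$. Since Lemma~\ref{lem:env} holds for every $\lambda<1$, it follows that $\rho/W_c=R(y)+o(1)$. Thus
\[
z=\sigma\Big(\frac{y+g(W_cy/\alpha)}{R(y)}\Big)+o(1).
\]
Insert this in \eqref{eq:incr} and split the integral into periods of $g(W_c\,\cdot/\alpha)$. Their length tends to zero, so uniform continuity gives $\mathcal I\to\Gamma$. Now (a) proves (i), and (b) proves $W\to\infty$ in (ii).

\textit{Part 5: Rate.} In case (ii), the value of $W$ between windows $j$ and $j+1$ satisfies $W_j\sim j\Gamma$. There, $w^2=W_j^2-2\bar\tau|\eta|$, and $|\eta|$ rises from $O(W_j)$ to $A_j:=W_j^2/(2\bar\tau)$ and returns. Up to $O(1)$, this takes time
\[
\frac{2A_j}{W_j}\int_0^1\frac{\sqrt{M(\pm A_jx)}}{\sqrt{1-x}}\,dx\sim\frac{2W_j}{\bar g\bar\tau},
\]
by periodic averaging against an integrable weight. Hence crossing $j$ occurs at a time asymptotic to $\Gamma j^2/(\bar g\bar\tau)$, while $A_j\sim\Gamma^2j^2/(2\bar\tau)$. This proves \eqref{eq:rate}.
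\end{proof}

We next find the worst inertia profile for a given ratio $\kappa$.

\begin{theorem}
\label{th:threshold}
Let $m=1$ and $N=0$, and fix $T$, $k$, and $\bar\tau$.

\textit{Auxiliary quantities:} Define
\[
Q:=\int_0^1\frac{\bar\tau-\sigma(\xi)}{(1-\xi)^2}d\xi,\quad
P:=Q-\int_0^1\frac{\bar\tau-\sigma(\xi)}{(1+\xi)^2}d\xi,
\]
so that $0<P<Q<\infty$. Put $\kappa_*:=(1+2\bar\tau/P)^2$ and $\kappa_0:=(1+2\bar\tau/Q)^2$.

\textit{(i) Safe ratios:} If $M$ is periodic and $\kappa\le\kappa_*$, the loop is ultimately bounded for all $\alpha$, $\beta$, $\rho_\infty$, and $h$.

\textit{(ii) Sharpness:} If $\kappa>\kappa_*$ and $\beta/\alpha$ is sufficiently large, some smooth periodic $M$ with ratio $\kappa$ has $\Gamma>0$. For arbitrary $\alpha$ and $\beta$, such an $M$ exists for every sufficiently large $\kappa$.

\textit{(iii) Nonperiodic inertia:} If $\kappa<\kappa_0$, the conclusion of (i) holds without periodicity.

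\textit{(iv) Closed forms:} For the logarithmic transformation and $\mu:=\bar\tau/k$,
\begin{equation}
\sqrt{\kappa_*}=\frac{\sinh\mu+\mu}{\sinh\mu-\mu},\qquad
\sqrt{\kappa_0}=1+\frac{4\mu}{e^\mu-1-\mu}.
\label{eq:closed}
\end{equation}
Both $\kappa_*-1$ and $\kappa_0-1$ are asymptotic to $8\mu e^{-\mu}$ as $\mu\to\infty$.
\end{theorem}

\begin{proof}
Write $\phi:=\bar\tau-\sigma$, which is nonnegative and nonincreasing. For $a\ge0$, the substitutions $\xi=u/(a+u)$ and $\xi=u/(a-u)$ give
\begin{align}
\int_0^\infty\phi\Big(\frac{u}{u+a}\Big)du&=aQ,\label{eq:Q}\\
\int_0^\infty\phi\Big(\frac{u}{\max\{u,a-u\}}\Big)du&=a(Q-P).\label{eq:P}
\end{align}
In $J(\gamma)$, substitute $u=y+\gamma$ and pair $u$ with $-u$. This yields
\begin{align}
J(\gamma)={}&-2\bar\tau\gamma+\int_0^\infty\Big[\phi\Big(\frac{u}{R(u-\gamma)}\Big)\nonumber\\
&\qquad\qquad-\phi\Big(\frac{u}{R(-u-\gamma)}\Big)\Big]du.
\label{eq:pair}
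\end{align}

(i) Take $\gamma=g_0$, so that $R(u-g_0)=\max\{u+\omega,S(u)\}$. We claim that the integrand in \eqref{eq:pair} is at most the nonnegative quantity
\begin{equation}
\phi\Big(\frac{u}{u+\omega}\Big)-\phi\Big(\frac{u}{\max\{u,\omega-u\}}\Big).
\label{eq:major}
\end{equation}
If $S(u)\ge u+\omega$, then $R(-u-g_0)\ge S(-u)\ge S(u)=R(u-g_0)$, and the integrand is nonpositive. Otherwise $R(u-g_0)=u+\omega$, and the claim follows from $R(-u-g_0)\ge\max\{u,\omega-u\}$. By \eqref{eq:Q} and \eqref{eq:P},
\[
J(g_0)\le-2\bar\tau g_0+\omega P=g_0P(\sqrt\kappa-\sqrt{\kappa_*}).
\]
The function $J$ is strictly decreasing, since $\sigma$ is nondecreasing and strictly increasing near zero. Hence $\alpha\Gamma\le J(g_0)$, with strict inequality unless $\kappa=1$. Thus $\Gamma<0$ for $\kappa\le\kappa_*$, and Theorem~\ref{th:dichotomy} applies.

(ii) For $\gamma=g_0$, the substitution $u=\omega v$ shows that the integral in \eqref{eq:pair} has the form $\omega\Pi(b\omega)$, where the function $\Pi$ depends only on $\sigma$. If $b\omega\ge1$, the integrand vanishes for $v\ge1/(1-\xi_*)$. Moreover, $0\le S(u)-\max\{-u,0\}\le1/b$, so the integrand tends to \eqref{eq:major} for each $v>0$ as $b\omega\to\infty$. By dominated convergence, $\Pi(x)\to P$ as $x\to\infty$.

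Choose a smooth periodic $g$ with $g_0=1$ and $g_1=\sqrt\kappa$ that equals $1$ outside a fraction $\delta$ of its period. As $\delta\to0$, we have $b\to\beta/\alpha$. Since $J$ is continuous in $(\gamma,b)$,
\[
\alpha\Gamma\to-2\bar\tau+(\sqrt\kappa-1)\,\Pi\big((\sqrt\kappa-1)\beta/\alpha\big).
\]
This limit is positive in both situations described in (ii).

(iii) Consider a sequence of crossings as in Part~3 of the preceding proof. Let $z[u]$ and $\varrho[u]$ denote $z$ and $\rho/W_c$ at the time in the window when $y+g_0=u$. By \eqref{eq:scaled}, $u-o(1)\le s/W_c\le u+\omega+o(1)$ at that time. By \eqref{eq:incr},
\[
\alpha\mathcal I=-2\bar\tau g_0-\int_0^{2Y}(z[u]+z[-u])\,du+o(1).
\]
Fix $u\in(0,2Y]$ and put $a:=\max\{\varrho[-u],u\}$. Then
\[
-z[-u]\le\sigma(u/a)+o(1),
\]
where the case $a=u$ is simply the bound $|z|\le\bar\tau$. Apply \eqref{eq:env} between the times corresponding to $-u$ and $u$. As $\lambda<1$ is arbitrary, $\varrho[u]\le(1+o(1))\max\{a,u+\omega\}$. Therefore,
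\[
z[u]\ge\sigma\big(u/\max\{a,u+\omega\}\big)-o(1).
\]
Whether or not $a\ge u+\omega$, these estimates give $-z[u]-z[-u]\le\phi(u/(u+\omega))+o(1)$. The reverse Fatou lemma and \eqref{eq:Q} yield
\[
\limsup\alpha\mathcal I\le-2\bar\tau g_0+\omega Q.
\]
The right-hand side is negative for $\kappa<\kappa_0$, so consequence (a) of Part~2 applies.

(iv) The inverse of $kT$ is $\xi(z)=\tanh(z/(2k))$. By Fubini's theorem,
\begin{align*}
Q&=\int_0^{\bar\tau}\frac{\xi(z)}{1-\xi(z)}dz=\frac k2(e^\mu-1-\mu),\\
P&=\int_0^{\bar\tau}\frac{2\xi(z)^2}{1-\xi(z)^2}dz=k(\sinh\mu-\mu).
\end{align*}
These give \eqref{eq:closed} and the asymptotics.
\end{proof}

\subsection{Instability Under Coupling}

For $M=I$ and $N=0$, the channels decouple, and the loop is ultimately bounded by Theorem~\ref{th:threshold}. In two dimensions, however, a small variation of the inertia can turn the velocity sharply, as a graded refractive index bends a light ray. Individual velocity components can then have large peaks at almost constant speed.

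\begin{theorem}
\label{th:coupled}
Let $m\ge2$ and $\varepsilon\in(0,1)$. Fix arbitrary input limits and an arbitrary controller of the form given in Steps 1--3. There is $D_*>0$ with the following property. For all $D_1,D_2\in[0,D_*]$, there exist an inertia matrix
\[
M(\eta)=n(\eta_1,\eta_2)I,\qquad \sup|n-1|\le\varepsilon,
\]
satisfying Assumption~\ref{as:M}, and a closed-loop solution whose velocity is periodic and for which
\[
\sat(\tau_2(t))\equiv-\bar\tau_2,\qquad \lim_{t\to\infty}\eta_2(t)/t>0.
\]
\end{theorem}

\begin{proof}
Coordinates $3,\ldots,m$ can remain at zero, so let $m=2$. We prescribe a zigzag motion on which actuator 1 does positive work, spend this work against actuator 2, and then find an inertia that produces the motion. Parameters without an index refer to channel 1.

\textit{Part 1: The path.} Fix $\lambda\in(\xi_*,1)$ and put
\[
C_1:=\frac{3+\alpha+\alpha/\beta}{\alpha(1-\xi_*/\lambda)},\quad t_1:=4C_1+5,\quad A:=1+\frac1\alpha.
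\]
Choose $\theta\in(0,1/2)$ so small that $\theta(t_1+1)\le A$, $2\theta\bar\tau/\bar\tau_2\le\varepsilon/10$, and
\begin{equation}
\sigma\big(\theta(1+\alpha+\alpha t_1)e^{\beta t_1}\big)\le\bar\tau/2.
\label{eq:theta}
\end{equation}
Let $\vartheta_0:=\arccos\theta$ and $0<\delta<\min\{\theta/4,\theta^2\bar\tau/\bar\tau_2\}$. Take a smooth, even, convex function $f$ whose graph is a rounded V. Its arms have slopes $\pm\tan\vartheta_0$, and its rounded part has length at most $\delta$ on each side of the vertex.

Define a smooth unit-speed curve $x(t)=(x_1(t),x_2(t))$ as follows. It starts at the vertex and follows the graph until $x_1=A$. It then turns counterclockwise through the angle $\pi$ in time $\delta$. Finally, it follows a vertical translate of the graph back to $x_1=0$, arriving at a time $t_p>1$. Let $c_0$ be the size of the translation. Since $f$ is even, the rule
\[
x_1(t+t_p)=-x_1(t),\qquad x_2(t+t_p)=x_2(t)+c_0
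\]
extends the curve smoothly to all $t\in\mathbb R$.

The function $c(t):=x_2(t)-f(x_1(t))$ is constant outside the half-turns. During the first half-turn the heading $\vartheta$ lies in $[\vartheta_0,\vartheta_0+\pi]$, and $\dot c=\sin(\vartheta-\vartheta_0)/\theta\ge0$. Thus $c$ is nondecreasing and $0\le c_0\le\delta/\theta$.

\textit{Part 2: Actuator 1 supplies energy.} Let $V>B_\lambda/\theta$ and $\eta_1:=Vx_1$. Then $s_1=V(\dot x_1+\alpha x_1)$, and \eqref{eq:rho} is a scalar $t_p$-periodic equation because $h$ is even. By Lemma~\ref{lem:env}, each solution stays bounded and away from the boundary $\rho_1=|s_1|$. Its values at multiples of $t_p$ form a monotone sequence, whose limit initializes a periodic solution (Massera's argument \cite{Massera}). We use this solution as $\rho_1$. It satisfies $\rho_1(0)>s_1(0)=V>\rho_\infty$.

The work of actuator 1 over $[0,t_p]$ is $VG$, where
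\[
G:=-\int_0^{t_p}z_1\dot x_1\,dt=\int_0^{t_p}(\bar\tau-z_1)\dot x_1\,dt.
\]
The last integrand is nonnegative on the outward leg. For $\delta\le t\le t_1$ we have $\dot x_1=\theta$, $s_1\le V\theta(1+\alpha+\alpha t_1)$, and $\rho_1\ge Ve^{-\beta t_1}$. By \eqref{eq:theta}, this leg contributes at least $\bar\tau\theta(t_1-1)/2=\bar\tau\theta(2C_1+2)$.

Let the straight return leg start at $t_2$, so that $x_1(t_2)\ge A-\delta$. On $[0,t_p]$ we have $s_1/V\ge-1$, and $\dot x_1$ exceeds $\theta$ only where $x_1\le\delta$. As $\alpha A\ge1$, it follows that, at all times,
\[
|s_1|/V\le\alpha(A+\delta)+\theta\le\alpha x_1(t_2)+\theta(1+\alpha).
\]
Hence, for $t$ on the straight return leg and every $r\le t$,
\[
|s_1(r)|/V\le\alpha x_1(t)+\alpha\theta(t-r)+\theta(1+\alpha).
\]
Letting $t'\to-\infty$ in \eqref{eq:env} gives
\[
\lambda\rho_1(t)/V\le\alpha x_1(t)+\theta(2+\alpha+\alpha/\beta).
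\]
Since $s_1/V=\alpha x_1-\theta$ on this leg, $z_1=\bar\tau$ wherever $x_1\ge C_1\theta$. The leg therefore contributes at least $-2\bar\tau C_1\theta$. The half-turn and the final rounded part contribute at least $-4\bar\tau\delta\ge-\bar\tau\theta$. On the other hand, $G\le\bar\tau\int_0^{t_p}|\dot x_1|\,dt\le\bar\tau(\theta t_p+3\delta)$. Altogether,
\[
\bar\tau\theta\le G\le2\bar\tau\theta t_p.
\]
By the choice of $\delta$ and $\theta$, the number $\nu_0:=(G/\bar\tau_2-c_0)/t_p$ lies in $(0,\varepsilon/10]$.

\textit{Part 3: Energy balance.} For $\nu\in[0,\nu_0]$ and an offset $\eta_0$ chosen below, set
\[
\eta_2:=\eta_0+V(x_2+\nu t),\qquad F:=-[z_1,\bar\tau_2]^T-N(\dot\eta).
\]
The power $F^T\dot\eta$ is $t_p$-periodic, and its integral over a period is
\[
V\bar\tau_2t_p(\nu_0-\nu)-\int_0^{t_p}\dot\eta^TN(\dot\eta)\,dt.
\]
Given $V$, choose $D_*$ so small that this expression is positive at $\nu=0$ and that $\|N\|\le1$ at speeds up to $2V$. The expression is nonpositive at $\nu_0$, so it vanishes at some $\nu\in(0,\nu_0]$. With this $\nu$, the functions
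\[
E(t):=\frac{V^2}{2}+\int_0^tF^T\dot\eta\,dr,\qquad n_0(t):=\frac{2E(t)}{\|\dot\eta(t)\|^2}
\]
are $t_p$-periodic. We have $|E-V^2/2|\le2(\bar\tau+\bar\tau_2+1)t_pV$ and $|\,\|\dot\eta\|/V-1|\le\varepsilon/10$. Since $t_p$ does not depend on $V$, we can fix $V$ so large that $|n_0-1|\le\varepsilon/2$.

\textit{Part 4: Actuator 2 stays saturated.} For $t\ge0$, the signal $s_2-\alpha_2\eta_0$ is the sum of a bounded function and the increasing function $\alpha_2V(c(t)+\nu t)$. Hence there is $C_2$, independent of $\eta_0$, such that $\alpha_2\eta_0-C_2\le s_2(r)\le s_2(t)+C_2$ for $0\le r\le t$. Take $\lambda_2\in(\xi_{2*},1)$, a large $\eta_0$, and $\rho_2(0):=s_2(0)/\lambda_2$. Lemma~\ref{lem:env} for channel 2 gives
\[
\rho_2(t)\le B_{\lambda_2}+(s_2(t)+C_2)/\lambda_2.
\]
If $\eta_0$ is large enough, then $\xi_2\ge\xi_{2*}$ and $z_2=\bar\tau_2$ for all $t\ge0$. Thus $F=\sat(\tau)-N$ along the prescribed motion.

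\textit{Part 5: The inertia.} For $M=nI$, \eqref{eq:plant} reads
\begin{equation}
n\ddot\eta+\big(\dot\eta\dot\eta^T-\tfrac12\|\dot\eta\|^2I\big)\nabla n=\sat(\tau)-N.
\label{eq:conformal}
\end{equation}
The matrix multiplying $\nabla n$ has eigenvalues $\pm\|\dot\eta\|^2/2\ne0$. We can therefore define, for all $t\in\mathbb R$,
\[
p:=\big(\dot\eta\dot\eta^T-\tfrac12\|\dot\eta\|^2I\big)^{-1}(F-n_0\ddot\eta).
\]
Multiplying the defining equation by $\dot\eta^T$ and using $\dot E=F^T\dot\eta$ shows that $p^T\dot\eta=\dot n_0$.

Since $\dot c+\nu\ge\nu>0$, the map
\[
\Phi(t,\zeta):=\begin{bmatrix}V(x_1(t)+\zeta)\\ \eta_0+V\big(f(x_1(t)+\zeta)+c(t)+\nu t\big)\end{bmatrix}
\]
is a smooth diffeomorphism of $\mathbb R^2$, with $\Phi(t,0)=\eta(t)$. The functions $\dot n_0$ and $q(t):=p(t)^T\partial_\zeta\Phi(t,0)$ are Lipschitz and $2t_p$-periodic. Choose $\delta'>0$ with $\delta'\sup|q|\le\varepsilon/2$, and define
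\[
n(\Phi(t,\zeta)):=n_0(t)+\int_t^{t+\delta'\sin(\zeta/\delta')}q(r)\,dr.
\]
Then $|n-1|\le\varepsilon$, and $\nabla n$ is locally Lipschitz. At $\zeta=0$, the partial derivatives of $n\circ\Phi$ are $\dot n_0=p^T\partial_t\Phi$ and $q=p^T\partial_\zeta\Phi$. Hence $n=n_0$ and $\nabla n=p$ along the path, so \eqref{eq:conformal} holds for $t\ge0$. The prescribed motion is therefore a closed-loop solution. Its velocity is $2t_p$-periodic, and $\eta_2(t)/t\to V(c_0/t_p+\nu)>0$.
\end{proof}

\begin{remark}
These results are consistent with the theorem of \cite{G26}, whose feasibility condition excludes the divergent solutions. They show that neither retuning nor another choice of $h_i$ makes that theorem global. In particular, $\Gamma$ does not depend on $\ell$ or $\rho_\infty$. The proofs use that the force depends on the error only through $s_i/\rho_i$. They do not cover \cite{B24,B25}, where the gain multiplies the unnormalized error, or laws that couple the funnels of different channels.
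\end{remark}

\section{Illustrative Example}
\label{sec:example}

A frictionless crank driving a Scotch yoke has inertia $M(\eta)=M_0+M_1\sin^2\eta$, with $M_0,M_1>0$, where $\eta$ is the unwrapped shaft angle. Here $g$ is a strictly convex function of $\sin^2\eta$, whose mean is $1/2$. Therefore,
\begin{equation}
2\langle g\rangle<g_0+g_1.
\label{eq:skew}
\end{equation}

\begin{corollary}
Let $m=1$ and $N=0$. Fix $T$, $k$, $\alpha$, $\beta$, and a periodic $M$ satisfying \eqref{eq:skew}. The loop is ultimately bounded for all sufficiently small $\bar\tau$. For all sufficiently large $\bar\tau$, it has the divergent solutions of Theorem~\ref{th:dichotomy}(ii).
\end{corollary}

\begin{proof}
Let $\gamma\in[g_0,g_1]$ and $u_0:=\max\{1/b,\omega/2\}$. We have $R(u-\gamma)\ge u+g_1-\gamma$ for all $u$, and $R(-u-\gamma)=u+\gamma-g_0$ for $u\ge u_0$. Inserting these in \eqref{eq:pair}, using \eqref{eq:Q}, and averaging, we obtain
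\begin{equation}
\alpha\Gamma\ge Q\big(g_0+g_1-2\langle g\rangle\big)-\bar\tau\big(2\langle g\rangle+u_0\big).
\label{eq:lower}
\end{equation}
The ratio $Q/\bar\tau=\int_0^1(1-kT(\xi)/\bar\tau)_+(1-\xi)^{-2}d\xi$ increases from $0$ to $\infty$ with $\bar\tau$. Theorem~\ref{th:threshold}(iii) gives the first claim, and \eqref{eq:lower} gives the second.
\end{proof}

The pool experiment of \cite{G26} uses $k=\beta=0.7$, $\alpha=1$, and $\bar\tau=4$. With the logarithmic transformation, \eqref{eq:closed} gives
\[
\kappa_0\approx1.160,\qquad \kappa_*\approx1.163.
\]
Apply this tuning to $M(\eta)=1+3\sin^2\eta$, for which $g_0=1/2$ and $g_1=1$. By Gauss's formula, $1/\langle g\rangle$ is the arithmetic--geometric mean of $1$ and $2$, which exceeds $(1.5\sqrt2)^{1/2}>1.456$. Together with Jensen's inequality, this gives
\[
0.632<\langle M\rangle^{-1/2}\le\bar g\le\langle g\rangle<0.687.
\]
Moreover, $u_0<0.982$ and $Q>103$. From \eqref{eq:lower},
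\[
\Gamma>103\times0.126-4\times2.356>3.5.
\]
Released from rest sufficiently far from the set point, with $\rho(0)=2|s(0)|$, the crank thus oscillates with an amplitude that grows asymptotically by more than $1.1$~rad/s. The inequality $|s|<\rho$ holds throughout. With the funnel frozen, the motion from the same state is bounded by Remark~\ref{rem:frozen}.

\section{Conclusion}
\label{sec:conclusion}

Funnel adaptation can supply unlimited energy to a mechanical system that carries no load. For one frictionless degree of freedom with periodic inertia, $\kappa_*$ is the exact largest inertia ratio that is safe for all filter and adaptation parameters. With two or more degrees of freedom, no tuning tolerates all inertia variations of any given positive size.

We have not decided the case $\Gamma=0$, or nonperiodic inertia with $\kappa_0\le\kappa\le\kappa_*$. Theorem~\ref{th:coupled} provides one divergent solution, and its inertia need not have a small gradient. Whether a given vehicle with realistic drag exhibits large sustained oscillations by this mechanism remains open.

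\end{document}
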